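# A Short Regret Proof for Discounted Generator Scheduling with Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Renewable power can be predicted only a short time ahead, and conventional generators can change their output only gradually. Narayanaswamy, Garg and Jayram showed that a scheduler which discounts its predicted costs is nevertheless asymptotically optimal for the undiscounted total. We give a short, self-contained proof for the same algorithm. As in their work, predictions are exact within a window of $L$ slots, the generator parameters are fixed, costs are uniformly bounded, and $L$ tends to infinity, however slowly, with the horizon. The proof first subtracts the offline schedule's cost from every slot, which does not affect the algorithm. The regret is then a single telescoping sum. When the two schedules start from the same level, the argument also recovers the exact constants of the original analysis.

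### Categories and Subject Descriptors
G.1.6 [Optimization]: Constrained optimization

### General Terms
Generator scheduling, Lookahead, Regret, Ramping constraints

## 1. INTRODUCTION

A microgrid that relies on wind must schedule its other generators with little knowledge of the future. Ramping constraints make this difficult, since an output level that is cheap now may leave the generator unable to meet a later shortfall. Model Predictive Control (MPC) responds by planning over the available forecast, executing one step, and planning again.

Narayanaswamy, Garg and Jayram [1] study a version of MPC that discounts the forecast costs geometrically. Their main result, Theorem 5 of [1], states that its per-slot regret against the best time-varying schedule vanishes when
$$L=f(T)+\theta_{\max}/R,\qquad f(T)\to\infty .$$
Here $T$ is the horizon, $\theta_{\max}$ is the capacity and $R$ is the ramping rate. This prompts two questions. (i) How little is needed to prove the theorem? (ii) Does a shorter proof lose anything? We answer them for exact predictions and continuous costs that vary by at most $M$ within each slot.

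- We bound the regret for every lookahead and every discount factor in $(0,1)$, using one potential and no auxiliary lemmas (Theorem 1).
- We deduce Theorem 5 of [1], with the discount factor chosen there and an explicit rate (Corollary 2).
- We show that, from a common initial level, the same steps give the reward ratio and the finite-horizon regret bound in the original proof (Theorem 3).

### 1.1 Need for a direct argument

The proof in Appendix B of [1] is the shortest earlier proof of this theorem that we know. It turns costs into nonnegative rewards and carries a sliding discounted sum of the offline rewards through its inequalities. It then regroups the resulting double sum to obtain a competitive ratio. Finally, it translates that ratio back into regret and expands it asymptotically.

These steps serve to keep track of what the offline schedule earns. We remove them by arranging that the offline schedule pays exactly zero in every slot.

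## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

Adding a constant to the cost of a slot changes neither the algorithm's choices nor its regret. In the analysis, this constant may depend on the offline solution. We choose it to cancel the offline cost. Any plan that follows the offline schedule is then free, so the best plan costs at most the price of catching up, whatever the lookahead. This uniform bound replaces the sliding sums of [1].

The ingredients have precedents. Discounting a lookahead window to obtain an undiscounted guarantee goes back to the benefit task systems of Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko [2], which [1] extends to ramping constraints. We test the algorithm against two plans, one that joins the offline schedule and one that continues the previous plan. Both plans, and the weights $\gamma$ and $1-\gamma$ attached to them, come from the analysis in [1]. Using the optimal planning value as a potential is standard in MPC [3]. Subtracting the cost of an optimal trajectory is familiar in economic MPC, notably in the time-varying analysis of Grüne and Pirkelmann [4]. Our contribution is the simplification obtained by applying this subtraction to the argument of [1].

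Related work treats other models or algorithms. Garg, Jayram and Narayanaswamy [5] consider Markov decision processes with time-varying uncertainty about future rewards. Badiei, Li and Wierman [6] analyze Averaging Fixed Horizon Control under ramping constraints. Schwenkel, Briem, Müller and Allgöwer [7] study discounted economic MPC with a fixed cost function, using dissipativity and turnpike arguments. Our proofs use none of these results. We do not revisit the gradient algorithms in Section 4 of [1], which have no lookahead.

Section 3 sets up the model, Section 4 contains the complete proof, and Section 5 concludes. Appendix A recovers the exact constants of [1], and Appendix B covers other conventions at the ends of the horizon.

## 3. MODEL DESCRIPTION

In slot $t$ the generator produces $\theta_t\in K=[0,\theta_{\max}]$, starting from a given level $\theta_0\in K$. A sequence in $K$ is *feasible* if consecutive entries differ by at most $R>0$. We write
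$$\Delta=\theta_{\max}/R>0,$$
which need not be an integer.

The cost of slot $t$ is a continuous function $C_t:K\to\mathbb R$. Our only other assumption is that, for some $M$,
$$C_t(\theta)-C_t(\theta')\le M\qquad\text{for all } t \text{ and all }\theta,\theta'\in K. \tag{1}$$
The normalization $0\le C_t\le C_{\max}$ used in [1] gives (1) with $M=C_{\max}$. The dispatch cost of [1] for net demand $x_t$ is
$$C_t(\theta)=a\theta^2+b\theta+c+\lambda_t^{buy}(x_t-\theta)^+-\lambda_t^{sell}(\theta-x_t)^+ .$$
If the prices are at most $\Lambda$ in absolute value, bounding its slope gives (1) with $M=\theta_{\max}(2|a|\theta_{\max}+|b|+\Lambda)$.

As in [1], we pad the horizon with zeros, so $C_t\equiv0$ for $t>T$. We compare the online schedule with an arbitrary feasible sequence $u_1,\dots,u_T$, extended by $u_t=u_T$ for $t>T$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(C_t(\theta_t)-C_t(u_t)\big).$$
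In particular, $u$ may be the offline optimum, and it may start at any level.

## 4. GENERATOR SCHEDULING WITH LOOKAHEAD

### 4.1 Regret of the discounted scheduler

Fix an integer $L\ge0$ and a discount factor $\gamma\in(0,1)$. A *plan at time $t$* is a sequence $(p_t,\dots,p_{t+L})$ such that $(\theta_{t-1},p_t,\dots,p_{t+L})$ is feasible. The algorithm $ON$ of [1] sees $C_t,\dots,C_{t+L}$, selects a plan minimizing
$$\sum_{i=0}^L\gamma^i\,C_{t+i}(p_{t+i}),$$
and produces $\theta_t=p_t$. A minimizer exists by compactness, and ties may be broken arbitrarily.

**Theorem 1.** *For continuous costs satisfying (1) and every feasible $u$, the regret of $ON$ satisfies*
$$\mathrm{Reg}_T\le \Delta M+TM\big((1-\gamma)\Delta+\gamma^{L+1}\big).$$

**Proof.** Put $\ell_t(\theta)=C_t(\theta)-C_t(u_t)$, so that $\ell_t\le M$ and $\ell_t(u_t)=0$. Define
$$V_t=\min_{\text{plans }p\text{ at time }t}\ \sum_{i=0}^L\gamma^i\,\ell_{t+i}(p_{t+i}).$$
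This objective differs from that of $ON$ by a constant, so the plan selected by $ON$ attains $V_t$. Also, $V_{T+1}=0$.

Let $k=\lfloor\Delta\rfloor$. One plan at time $t$ moves from $\theta_{t-1}$ to $u_{t+k}$ in $k+1$ equal steps, then follows $u$, and is cut off after slot $t+L$. It is feasible because $\theta_{\max}/(k+1)<R$. Only its first $k$ slots can cost anything, so
$$V_t\le\Delta M. \tag{2}$$

One plan at time $t+1$ is obtained from the plan selected at time $t$ by repeating its last entry and deleting its first. Hence
$$\ell_t(\theta_t)+\gamma V_{t+1}\le V_t+\gamma^{L+1}M. \tag{3}$$

Adding $(1-\gamma)V_{t+1}\le(1-\gamma)\Delta M$ to (3) gives
$$\ell_t(\theta_t)\le V_t-V_{t+1}+M\big((1-\gamma)\Delta+\gamma^{L+1}\big).$$
Sum over $t=1,\dots,T$, and use $V_1\le\Delta M$ and $V_{T+1}=0$. □

In each slot, the algorithm thus pays at most $(1-\gamma)\Delta M$ for discounting and $\gamma^{L+1}M$ for its limited view. For fixed $\Delta$ and $M$, any choice with $\gamma\to1$ and $\gamma^{L+1}\to0$ is asymptotically optimal as $T\to\infty$.

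### 4.2 Asymptotic optimality

We now substitute the discount factor used in [1], which is $1/\alpha^*$ in the notation there.

**Corollary 2 (Theorem 5 of [1]).** *Under the assumptions of Theorem 1, let $L\ge\Delta$ and $\gamma=\big(\Delta/(L+1)\big)^{1/(L+1-\Delta)}$. Then*
$$\frac{\mathrm{Reg}_T}{T}\le \Delta M\left(\frac1T+\frac1{L+1}+\frac{\ln\big((L+1)/\Delta\big)}{L+1-\Delta}\right).$$
*In particular, for fixed $\theta_{\max}$, $R$ and $M$, the algorithm is asymptotically optimal whenever $L=f(T)+\theta_{\max}/R$ with $f(T)\to\infty$ as $T\to\infty$.*

**Proof.** In Theorem 1, use $1-\gamma\le\ln(1/\gamma)$ and $\gamma^{L+1}\le\gamma^{L+1-\Delta}=\Delta/(L+1)$. □

The bound is uniform over all cost sequences satisfying (1) and all feasible offline schedules. It places no condition on how fast $f$ grows, and it does not use convexity of the costs.

### 4.3 Multiple generation sources

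Suppose generator $j$ has capacity $\theta^j_{\max}$ and ramping rate $R_j$, and the joint cost is continuous and satisfies (1). Take $K=\prod_j[0,\theta^j_{\max}]$ and $\Delta=\max_j\theta^j_{\max}/R_j$. The $k+1$ equal steps used for (2) respect every ramping constraint. Theorem 1 and the bound in Corollary 2 therefore hold with the same proofs.

## 5. CONCLUSIONS AND FUTURE WORK

Once costs are measured relative to the offline schedule, the guarantee for discounted lookahead reduces to two facts. The planning value is at most the price of catching up, and this value telescopes against the regret. Since the argument uses only boundedness, it would be interesting to know how much the convexity of dispatch costs improves the rate of the same algorithm.

## APPENDIX

## A. RECOVERING THE EXACT CONSTANTS

Corollary 2 does not need this appendix. Its purpose is to show that the intermediate bounds of [1] also follow from our proof. Put
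$$\rho=\gamma^\Delta-\gamma^{L+1},\qquad m_t=\max_{\theta\in K}\ell_t(\theta).$$
Then $0\le m_t\le M$, and $m_t=0$ for $t>T$. In the notation of [1], $\rho=1/g(1/\gamma,L)$.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose also that $|u_1-\theta_0|\le R$. Then*
$$\mathrm{Reg}_T\le(1-\rho)\sum_{t=2}^Tm_t .$$

**Proof.** Following $u$ is now a plan at time $1$, so $V_1\le0$. Keeping $m_s$ in place of $M$ in slot $s$, the plans used for (2) and (3) give
$$V_t\le\sum_{i=0}^{k-1}\gamma^im_{t+i},\qquad \ell_t(\theta_t)\le V_t-\gamma V_{t+1}+\gamma^{L+1}m_{t+L+1}.$$
Let $S=\sum_{t=2}^Tm_t$, and note that $\sum_{t=1}^Tm_{t+j}\le S$ for every $j\ge1$. Summing the second inequality and applying the first, we get
$$\mathrm{Reg}_T\le(1-\gamma)\sum_{t=1}^TV_{t+1}+\gamma^{L+1}S\le(1-\gamma^k+\gamma^{L+1})S .$$
The claim follows since $\gamma^k\ge\gamma^\Delta$. □

Now suppose $0\le C_t\le C_{\max}$, and let $r_t=1-C_t/C_{\max}$ be the rewards of [1]. Then $m_t\le C_{\max}\,r_t(u_t)\le C_{\max}$, so Theorem 3 yields both
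$$\sum_{t=1}^Tr_t(\theta_t)\ge\rho\sum_{t=1}^Tr_t(u_t)
\qquad\text{and}\qquad
\frac{\mathrm{Reg}_T}{T}\le C_{\max}\Big(1-\frac1T\Big)(1-\rho).$$
These are the reward ratio (30) of [1] and the regret bound from which its (31) is derived.

**Note:** The estimate $1-\rho=\Theta\big(\log L/(L-\Delta+1)\big)$ in [1] treats $\Delta$ as a constant, as does the last assertion of Corollary 2. To see this, take an integer $\Delta\le L$. The $L+1$ numbers $(1-\gamma)\gamma^i$, $0\le i\le L$, sum to less than $1$, and $\rho$ is the sum of the smallest $L+1-\Delta$ of them. Thus $1-\rho\ge\Delta/(L+1)$ for every $\gamma$, and the hidden constant must depend on $\Delta$.

## B. OTHER BOUNDARY CONVENTIONS

**Free initial level.** If $ON$ may choose $\theta_1$ anywhere in $K$, it has more plans at time $1$, and the proofs are unchanged. Theorem 3 then holds for every feasible $u$.

**No zero padding.** Suppose that $ON$ continues to see continuous costs satisfying (1) after slot $T$. The proof of Theorem 1 used the padding only to obtain $V_{T+1}=0$.

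Let $q$ be the plan that $ON$ selects at time $T+1$, continued at its last level. Extend $u$ beyond $T$ by moving from $u_T$ to $q_{T+1+k}$ in $k+1$ equal steps and then following $q$. This extension is feasible and does not change $\mathrm{Reg}_T$, so (2) and (3) still hold. After time $T$, the sequences $q$ and $u$ differ in at most $k$ slots, so $V_{T+1}\ge-\Delta M$. The bound in Theorem 1 therefore grows by at most $\Delta M$, and asymptotic optimality is unaffected.
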